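# Nonparametric estimation of the incubation time distribution during an outbreak

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory for the nonparametric maximum likelihood estimator (MLE) of an incubation time distribution assumes that infection is uniform on the exposure window and that every case is eventually seen. During an outbreak neither assumption holds. We study the estimator which maximizes the likelihood jointly over the incubation time distribution and a nonparametric class of epidemic curves, allowing for right truncation. At a fixed point it is asymptotically equivalent to the MLE that knows the epidemic curve, and it converges at cube root $n$ rate to Chernoff's distribution, with an explicit constant. The likelihood ratio statistic has a parameter-free limit. This gives confidence sets for the distribution function and its quantiles without bandwidths or resampling. The proof uses no integral equations; it compares the MLE with a competitor from which the low-frequency error has been removed.

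## 1. Introduction

A person is exposed to a disease during a window $X=(L,R)$ of calendar time, where $0\le L\le R-\varepsilon$ and $R\le T$ for fixed $\varepsilon,T>0$. Given $X$, the infection time $U$ has a density on $[L,R]$ proportional to an unknown function $g_0$, the *epidemic curve*. The incubation time $V$ is independent of $(X,U)$ and has distribution function $F_0$. Symptoms start at $S=U+V$. The case is recorded only if $S\le\tau$, where $\tau\in(T,\infty]$ is the date of the analysis. The data are independent recorded cases
$$(L_i,R_i,S_i),\qquad i=1,\dots,n.$$

For $x=(l,r)$ and a right-continuous function $h$ of bounded variation, vanishing on $(-\infty,0)$, put
$$B_gh(x,s)=\int_{[s-r,\,s-l]}g(s-v)\,dh(v),\qquad N_gh(x)=\int_0^\tau B_gh(x,s)\,ds=\int_l^rg(u)h(\tau-u)\,du .$$
Let $P$ be the law of the window of a recorded case, and $\mu$ the product of $P$ and Lebesgue measure on $[0,\tau]$. The density of an observation with respect to $\mu$ and the log likelihood are
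$$q_{F,g}=\frac{B_gF}{N_gF},\qquad \ell_n(F,g)=n^{-1}\sum_{i=1}^n\log q_{F,g}(X_i,S_i),\tag{1.1}$$
with $0/0=0$. We write $p_0=B_{g_0}F_0$, $N_0=N_{g_0}F_0$, $q_0=p_0/N_0$ and $dQ_0=q_0\,d\mu$. The empirical measure is $\mathbb Q_n$.

If $g_0$ is known to be constant and $\tau=\infty$, this is the model of Groeneboom [8], who proved that the MLE of a compactly supported $F_0$ has Chernoff's limit distribution. His objection to Weibull, gamma and log-normal models is that they are inconsistent when they are wrong. The assumptions of constant infection risk and complete follow-up are open to the same objection. The resulting biases are documented in [1], [5] and [14]. Model (1.1) is that of Zhao, Ju, Bacallado and Shah [14], who fit it parametrically and, in discrete time, by a Bayesian method. Joint nonparametric estimation of infection and incubation time distributions goes back to De Gruttola and Lagakos [6], also in discrete time. We know of no limit distribution for the joint MLE in continuous time.

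There are two difficulties. First, both factors of a convolution are unknown, so $\ell_n$ is not concave. Second, entropy methods bound the error of the estimated curve only by $n^{-1/3}$, which is exactly the order at which it would change the limit.

A related difficulty is already present for constant $g_0$, in the "off-diagonal" terms through which $\hat F_n(t_0)$ depends on $\hat F_n$ elsewhere. In [7] and [8] these terms are treated by solving integral equations whose coefficients contain the MLE; see also the discussion in [9]. We treat the off-diagonal terms and the unknown curve together, by a single likelihood comparison.

Sections 2 and 3 characterize the estimator and prove consistency. Section 4 contains the main result: not knowing the epidemic curve costs nothing to first order. Section 5 shows that the likelihood ratio statistic has the limit found by Banerjee and Wellner [3] for current status data. That limit is known to survive a finite-dimensional nuisance parameter [2], and an oracle property is known for additive isotonic regression [12]. The longer proofs are in the Appendix.

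## 2. Characterization of the nonparametric maximum likelihood estimator

If $\tau<\infty$, the data say nothing about incubation times beyond $\tau$. We then suppose that an upper bound $M^*$ for $V$ is known, and let $\mathcal F$ be the set of all distribution functions on $[0,M^*]$. If $\tau=\infty$, we put $M^*=\infty$ and let $\mathcal F$ be the set of all distribution functions on $[0,\infty)$. The following conditions are in force throughout.

**(C1)** $R-L$ has a bounded density. For some $\varepsilon\le e_1<e_2\le T/2$, the law $P$ dominates a positive multiple of Lebesgue measure on the band $\{(l,r)\in[0,T]^2:e_1\le r-l\le e_2\}$. If $\tau<\infty$, then $M^*+e_2<\tau$.

**(C2)** $F_0$ has a finite fifth moment and a density $f_0$ which is continuous and positive on $(0,M)$ and zero elsewhere, for some $M\le M^*$. Moreover, one of the following holds:

- (a) $f_0$ has bounded variation on $\mathbb R$, and $L$ and $R$ have bounded densities;
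- (b) $f_0$ is absolutely continuous on $\mathbb R$, with square integrable derivative.

**(C3)** $g_0\in\mathcal G$, where $\mathcal G$ is a uniformly closed set of probability densities on $[0,T]$. There is a $\Lambda<\infty$ such that, for each $g\in\mathcal G$, the function $\log g$ is absolutely continuous, with a derivative bounded by $\Lambda$ and of total variation at most $2\Lambda$.

For example, $\mathcal G$ may consist of all log-concave curves with growth rate in $[-\Lambda,\Lambda]$. It need not be convex, and $g_0$ may lie on its boundary. Some restriction is needed: if $\tau=\infty$, $g(u)\propto e^{-ku}$ and $F$ is the empirical law of the $S_i-L_i$, then $\ell_n\to\infty$ as $k\to\infty$.

Case (a) covers the log-normal distribution, Weibull and gamma distributions with shape at least one, and their truncations. Case (b) allows atoms in $L$ and $R$, such as residents exposed from time $0$.

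By Helly's theorem, $\mathcal G$ is compact in the supremum norm. The functions $g$, $1/g$, $g'$ and the variation of $g'$ are bounded uniformly over $\mathcal G$. Integration by parts therefore gives
$$\int_0^T(g'-g_0')^2\,du\le C\|g-g_0\|_\infty.\tag{2.1}$$
Here and below $C$ denotes a finite constant which may change from line to line.

Fix $t_0\in(0,M)$ and let $\theta_0=F_0(t_0)$. The *MLE* $(\hat F_n,\hat g_n)$ is any maximizer of $\ell_n$ over $\mathcal F\times\mathcal G$. The *restricted MLE* $(\hat F_n^0,\hat g_n^0)$ is any maximizer subject to
$$F(t_0-)\le\theta_0\le F(t_0).\tag{2.2}$$
We use outer probability where measurability is in doubt. A window is called *complete* if $r+M^*\le\tau$; if $\tau=\infty$, all windows are complete. For complete windows $N_gF=\int_l^rg$.

**Lemma 2.1.** *There is a $c_0\in(0,F_0(\varepsilon/2))$ such that, with probability tending to one, both estimators exist and their first components belong to $\mathcal F_1=\{F\in\mathcal F:F(\varepsilon/2)\ge c_0\}$. On $\mathcal F_1\times\mathcal G$ the functions $q_{F,g}$ and $1/N_gF$ are uniformly bounded.*

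*Proof.* The last statement follows from $N_gF\ge F(\varepsilon/2)/C$.

Put $\omega(s)=\varepsilon\wedge(\tau-s)$. For every $F$ we have $B_gF\le CF(s-l)$ and $N_gF\ge\omega(s)F(s-l)/C$, so $q_{F,g}\le C/\omega$. If the window is complete and $s\le l+\varepsilon/2$, then $q_{F,g}\le CF(\varepsilon/2)$. The proportion $\pi_n$ of such observations has a positive limit, and
$$\ell_n(F,g)\le\pi_n\log F(\varepsilon/2)+\mathbb Q_n\log(C/\omega).$$
The last term and $\ell_n(F_0,g_0)$ have finite limits, since $q_0$ is bounded and $S$ has a finite mean. So for small $c_0$, with probability tending to one, $\ell_n(F,g)\ge\ell_n(F_0,g_0)$ implies $F\in\mathcal F_1$.

The set $\mathcal F_1$ and condition (2.2) are closed under weak convergence, and $\ell_n$ is upper semicontinuous on $\mathcal F_1\times\mathcal G$. If $\tau=\infty$, we may confine $F$ to $[0,t_0+\max_iS_i]$. Existence follows by compactness. ∎

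The derivative of $\ell_n(\cdot,g)$ in the direction of a point mass at $t$ is
$$D_{F,g}(t)=\mathbb Q_n\left\{\frac{B_g1_{[t,\infty)}}{B_gF}-\frac{N_g1_{[t,\infty)}}{N_gF}\right\}.$$
Let $F^{-1}(p)=\inf\{t:F(t)\ge p\}$. We need only the following necessary conditions.

**Lemma 2.2.** *(i) For the MLE $(F,g)$ and $0<p<1$, the point $F^{-1}(p)$ maximizes $D_{F,g}$ on $[0,M^*]$.*

*(ii) For the restricted MLE, $F^{-1}(p)$ maximizes $D_{F,g}$ on $[0,t_0]$ if $0<p<\theta_0$, and on $[t_0,M^*]$ if $\theta_0<p<1$.*

*Proof.* Differentiation along $(1-\sigma)F+\sigma1_{[t,\infty)}$ at $\sigma=0$ gives $D_{F,g}(t)\le\int D_{F,g}\,dF$ for all $t$. Hence $D_{F,g}$ is maximal $F$-almost everywhere. Being upper semicontinuous, it is maximal on the support of $F$, which contains $F^{-1}(p)$.

For (ii), write $F=\theta_0F^-+(1-\theta_0)F^+$, where $F^-$ and $F^+$ are the images under $F^{-1}$ of the uniform laws on $(0,\theta_0)$ and $(\theta_0,1)$. They live on $[0,t_0]$ and $[t_0,M^*]$, and each can be varied freely there without violating (2.2). Apply the same argument to each. ∎

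## 3. Consistency of the MLE

From now on $K$ denotes a finite number with $K\ge T$, and $K\ge\tau$ if $\tau<\infty$. We write $\|\cdot\|_K$ for the norm of $L_2[0,K]$, $\|\cdot\|_2$ for that of $L_2[0,T]$, and $\|\cdot\|_\mu$ for that of $L_2(\mu)$. The restriction of the last norm to $\{s\le K\}$ is $\|\cdot\|_{\mu,K}$.

Let $\alpha_{g,x}$ be the signed measure with mass $g(l)$ at $l$, mass $-g(r)$ at $r$, and density $g'$ on $(l,r)$. Integration by parts gives
$$B_gh(x,s)=\int h(s-u)\,\alpha_{g,x}(du),\tag{3.1}$$
where the left limit of $h$ is used at $u=r$.

Let $G(u)=\int_0^ug$, and let $\lambda$ be the sum of Lebesgue measure on $[0,T]$ and the laws of $L$ and $R$. We measure the error in the epidemic curve by
$$d(g)=\min_{a,b\in\mathbb R}\|G-a-bG_0\|_{L_2(\lambda)}.$$
For a Lipschitz function $\gamma$ on $[0,T]$, put
$$\Psi_\gamma(x,s)=\int_l^r\varphi_x(u,s)\,d\gamma(u),\qquad \varphi_x(u,s)=f_0(s-u)-q_0(x,s)F_0(\tau-u).$$
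Then $\Psi_{G_0}=0$. So for $h=F-F_0$ and any $\gamma=G-a-bG_0$,
$$q_{F,g}-q_0=\frac{B_gh-q_{F_0,g}N_gh}{N_gF}+\frac{\Psi_\gamma}{N_gF_0}.\tag{3.2}$$
The last term equals $q_{F_0,g}-q_0$. By (3.1), the first term has $\|\cdot\|_{\mu,K}$-norm at most $C\|h\|_K$ if $F\in\mathcal F_1$. Another integration by parts gives, with $\gamma=0$ outside $[0,T]$,
$$\big|\Psi_\gamma(x,s)-\gamma(r)\varphi_x(r,s)+\gamma(l)\varphi_x(l,s)\big|\le\int|\gamma(s-w)|\,|df_0|(w)+C\|\gamma\|_2.\tag{3.3}$$

The next lemma separates the two factors of the convolution.

**Lemma 3.1.** *For $F,F_1\in\mathcal F_1$ and $g\in\mathcal G$,*
$$\text{(i)}\ \ \|F-F_1\|_K\le C_K\|q_{F,g}-q_{F_1,g_0}\|_\mu,\qquad\quad \text{(ii)}\ \ d(g)\le C\|q_{F_0,g}-q_0\|_{\mu,K}.$$

*Proof.* Put $\Delta=q_{F,g}-q_{F_1,g_0}$, $N=N_gF$ and $N_1=N_{g_0}F_1$. The integral
$$\int_0^{l+\varepsilon}B_gF(x,s)\,ds=\int_l^{l+\varepsilon}g(u)F(l+\varepsilon-u)\,du$$
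does not depend on $r$, and is bounded away from zero. Let $\rho(l)$ be its ratio to the same integral for $(F_1,g_0)$. Integrating $\Delta$ over $s\le l+\varepsilon$, we obtain
$$|N(x)-\rho(l)N_1(x)|\le C\int_0^T|\Delta(x,s)|\,ds.\tag{3.4}$$

(i) By (C1) we can fix $l$ such that the windows $(l,r)$, $l+e_1\le r\le l+e_2\le T$, are complete and
$$\int_{l+e_1}^{l+e_2}\int\Delta(l,r,s)^2\,ds\,dr\le C\|\Delta\|_\mu^2.$$
By (3.4), the same bound holds for
$$z(r,s)=B_gF-\rho B_{g_0}F_1=N\Delta+(N-\rho N_1)q_{F_1,g_0}.$$
The function
$$r\mapsto\int_0^{r+v}z(r,s)\,ds=\int_l^r\{g(u)F(r+v-u)-\rho g_0(u)F_1(r+v-u)\}\,du$$
is Lipschitz. For almost every $(r,v)$ its derivative is $g(r)F(v)-\rho g_0(r)F_1(v)+z(r,r+v)$. Also $\partial_r(N-\rho N_1)=g-\rho g_0$.

Let $w$ be a translate of a fixed smooth probability density, supported in $(l+e_1,l+e_2)$. Integrating against $w$ gives, for almost every $v$,
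$$\{F(v)-F_1(v)\}\int wg=\int w'(r)\Big\{F_1(v)(N-\rho N_1)-\int_0^{r+v}z(r,s)\,ds\Big\}dr-\int w(r)z(r,r+v)\,dr.$$
Taking $L_2[0,K]$-norms proves (i).

(ii) Take $F=F_1=F_0$ and put $\beta=\|\Delta\|_{\mu,K}$. Let $\Gamma(u)=\int_0^uF_0(\tau-w)\,dG(w)$, and define $\Gamma_0$ likewise. By (3.4), the function
$$\Gamma(r)-\Gamma(l)-\rho(l)\{\Gamma_0(r)-\Gamma_0(l)\}\tag{3.5}$$
has $L_2$-norm at most $C\beta$ on the band in (C1).

Let $e=(e_1+e_2)/2$ and $\sigma=e-e_1$. An interval of length $\sigma$ in $[e,T]$ is contained in $[l+e_1,l+e_2]$ for a set of $l\ge0$ of measure $\sigma$. So on each such interval, $\Gamma$ is within $L_2$-distance $C\beta$ of the span of $1$ and $\Gamma_0$. These two functions are linearly independent on every interval. A finite chain of overlapping intervals therefore gives $a,b$ such that $\tilde\gamma=\Gamma-a-b\Gamma_0$ has norm at most $C\beta$ in $L_2[e,T]$.

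For $l\le e$, write (3.5) as
$$\tilde\gamma(r)-\tilde\gamma(l)-\{\rho(l)-b\}\{\Gamma_0(r)-\Gamma_0(l)\}.$$
Since $\Gamma_0'\ge1/C$, the functions $1$ and $\Gamma_0-\Gamma_0(l)$ are linearly independent on $[l+e,l+e_2]\subset[e,T]$, uniformly in $l$. Hence $\tilde\gamma(l)^2$ is at most $C$ times the sum of the integrals of the squares of (3.5) and of $\tilde\gamma$ over this interval. Integration over $l$ gives $\|\tilde\gamma\|_2\le C\beta$.

As $\tau>T$, the function $k(u)=1/F_0(\tau-u)$ is Lipschitz on $[0,T]$. Thus $\gamma(u)=k(u)\tilde\gamma(u)-\int_0^u\tilde\gamma\,dk$ differs from $G-bG_0$ by a constant, and $\|\gamma\|_2\le C\beta$. In case (a), $\lambda$ has a bounded density and we are done.

In case (b), the right side of (3.3) is at most $C\|\gamma\|_2$. The functions $\varphi_x(l,\cdot)$ and $\varphi_x(r,\cdot)$ are linearly independent on $(l,r)$. Otherwise $f_0(s-l)$ would be a multiple of $q_0(x,s)\le CF_0(s-l)$ there, and Gronwall's lemma would force $F_0=0$ near zero. Their Gram matrix in $L_2[0,T]$ is continuous in $x$, hence uniformly positive definite. So
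$$\gamma(l)^2+\gamma(r)^2\le C\int_0^T\Psi_\gamma(x,s)^2\,ds+C\|\gamma\|_2^2.$$
Integration with respect to $P$ completes the proof. ∎

Put $\delta_n=n^{-1/3}$, $H(q_1,q_2)=\|\sqrt{q_1}-\sqrt{q_2}\|_\mu$ and
$$\Theta_n(b)=\{(F,g)\in\mathcal F_1\times\mathcal G:H(q_{F,g},q_0)\le b\delta_n\}.$$
The densities are bounded. So Lemma 3.1 and (3.2) give, on $\Theta_n(b)$,
$$\|F-F_0\|_K\le C_Kb\delta_n,\qquad d(g)\le Cb\delta_n,\qquad \|F-F_0\|_\infty+\|g-g_0\|_\infty\le\eta_n,\tag{3.6}$$
for a nonrandom sequence $\eta_n\to0$ depending on $b$. The last bound uses the continuity of $F_0$, the compactness of $\mathcal G$, and the fact that $d$ is continuous and vanishes only at $g_0$.

**Theorem 3.1.** *Let $(F_n,g_n)$ be the MLE or the restricted MLE. Then $H(q_{F_n,g_n},q_0)=O_p(n^{-1/3})$. In particular, $F_n$ and $g_n$ are uniformly consistent.*

The proof is in Section 7.2.

## 4. Asymptotic distribution of the MLE

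For $t\in(0,M)$, define
$$c(t)=\int\left\{\frac{g_0(l)^2\,1_{\{l+t\le\tau\}}}{p_0(x,l+t)}+\frac{g_0(r)^2\,1_{\{r+t\le\tau\}}}{p_0(x,r+t)}\right\}\frac{dP(x)}{N_0(x)}.\tag{4.1}$$
Let $\hat F_n^{\rm or}$ be any maximizer of $\ell_n(\cdot,g_0)$ over $\mathcal F$. This is the MLE of an oracle who knows the epidemic curve.

**Theorem 4.1.** *Assume (C1)–(C3) and let $t_0\in(0,M)$. If $\tau<\infty$, assume that $L$ and $R$ have no atoms in some neighborhood of $\tau-t_0$. Then*
$$n^{1/3}\{\hat F_n(t_0)-\hat F_n^{\rm or}(t_0)\}\xrightarrow{p}0,$$
*and*
$$n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\xrightarrow{d}\left(\frac{4f_0(t_0)}{c(t_0)}\right)^{1/3}\operatorname*{argmin}_{y\in\mathbb R}\{W(y)+y^2\},$$
*where $W$ is standard two-sided Brownian motion. The quantile error $n^{1/3}\{\hat F_n^{-1}(\theta_0)-t_0\}$ has the same limit law, divided by $f_0(t_0)$.*

The limit does not depend on $\mathcal G$, $\Lambda$ or $M^*$.

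**Remark 4.1.** If $\mathcal G=\{g_0\}$, the alternatives (a) and (b) in (C2) are not used. If moreover $g_0$ is constant and $\tau=\infty$, then $c(t_0)$ is the constant $c_E$ of [8]. Attaching to each exposure time $E$ an artificial start $L$, uniform on $[0,T-E]$ with $T$ large, we recover Theorem 4.1 of [8] under its separation condition. The closed intervals in our definition of $B_g$ ensure that the maximum is attained. For constant $g$ they almost surely do not change the maximum.

The main step is the following improvement of the bounds in (3.6) from $O_p$ to $o_p$.

**Proposition 4.1.** *Let $(F_n,g_n)$ be the MLE or the restricted MLE. Then, for every $K$ and every $\psi\in L_2[0,K]$,*
$$d(g_n)=o_p(n^{-1/3}),\qquad\int_0^K\psi\,(F_n-F_0)\,dv=o_p(n^{-1/3}).$$

The idea is that the MLE gains likelihood over the truth only by following the noise at high frequencies. We construct a distribution function $\tilde F$ which retains the high-frequency part of $F_n-F_0$ and drops the rest. The pair $(\tilde F,g_0)$ has essentially the same gain as $(F_n,g_n)$, and its loss is smaller by half the squared distance between the two fitted densities. Since $(F_n,g_n)$ is a maximizer, this distance must be negligible. Splitting a norm into a compact part and a weakly null part is a familiar device in the calculus of variations [4]; here it must be done within the monotone functions.

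The proposition is proved in Section 7.4 and the theorem in Section 7.5.

## 5. Confidence intervals for the distribution function and its quantiles

The likelihood ratio statistic for the hypothesis that $t$ is a $\theta$-quantile is
$$\mathrm{LR}_n(t,\theta)=2n\Big\{\sup_{F,g}\ell_n(F,g)-\sup_{F(t-)\le\theta\le F(t),\ g}\ell_n(F,g)\Big\}.$$
Define
$$\mathbb D=2\int_{\mathbb R}\Big[\min_{y:\,ay\ge0}\{W(y)+y^2-ay\}-\min_{y\in\mathbb R}\{W(y)+y^2-ay\}\Big]da.\tag{5.1}$$
Integration by parts in $a$ turns (5.1) into $\int(\phi^2-\phi_0^2)\,dy$. Here $\phi$ is the slope of the greatest convex minorant of $W(y)+y^2$, and $\phi_0$ is its version constrained to change sign at zero. So $\mathbb D$ is the limit variable of Banerjee and Wellner [3].

**Theorem 5.1.** *Under the conditions of Theorem 4.1, $\mathrm{LR}_n(t_0,F_0(t_0))\xrightarrow{d}\mathbb D$.*

The proof is in Section 7.6. Let $z$ be a continuity point of the law of $\mathbb D$. Then the sets
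$$\{\theta:\mathrm{LR}_n(t_0,\theta)\le z\}\qquad\text{and}\qquad\{t:\mathrm{LR}_n(t,\theta_0)\le z\}$$
cover $F_0(t_0)$ and $F_0^{-1}(\theta_0)$, respectively, with probability tending to $\mathbb P(\mathbb D\le z)$. For $\theta_0=0.95$, the second is a confidence set for the percentile used to set quarantine periods. No estimate of $f_0$ or $c$ is needed.

## 6. Conclusion

The joint MLE corrects for an unknown epidemic curve and for right truncation. At a fixed point it is as accurate, to first order, as the MLE that knows the curve, and its likelihood ratio statistic is asymptotically pivotal. Without truncation, the results also cover incubation times with unbounded support.

The theorems concern global maximizers of a nonconcave function, and we have not studied their computation. We have not treated left truncation, interval censored onset times, or the limit laws of smooth functionals. The assumption that $R-L$ has a density is essential to the proof; see [10] for the different behavior of windows of fixed length.

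## 7. Appendix

### 7.1. Entropy bounds

Put $\nu_n=\mathbb Q_n-Q_0$. The *entropy* of a class at level $t$ is the logarithm of its bracketing number. We use the following results from [13].

**(E1)** Monotone functions with values in $[0,1]$ have entropy at most $C/t$ in $L_2(Q)$, for every probability measure $Q$ (Theorem 2.7.5). Uniformly bounded, uniformly Lipschitz convex functions on a compact interval have entropy at most $Ct^{-1/2}$ in the supremum norm (Corollary 2.7.10).

**(E2)** Suppose that the members $f$ of a class have norm at most $\delta$, and that the entropy is at most $a/t$ for $t\le\delta$, where $a\ge\delta$. Then (Lemmas 3.4.2 and 3.4.3)
$$\mathbb E\sup_f|\nu_nf|\le C\left\{\sqrt{a\delta/n}+\beta a/(n\delta)\right\}.\tag{7.1}$$
Either the norm is that of $L_2(Q_0)$ and $\beta=\sup_f\|f\|_\infty$, or it is the Bernstein norm $\{2Q_0(e^{|f|}-1-|f|)\}^{1/2}$ and $\beta=1$.

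In particular, let $f_n$ be random members of a class with $L_2(Q_0)$-entropy at most $a/t$ for small $t$. Suppose that $\|f_n\|_{L_2(Q_0)}\le b\delta_n$ and that $\|f_n\|_\infty$ is bounded by a nonrandom null sequence. Then
$$\limsup_n\delta_n^{-2}\,\mathbb E|\nu_nf_n|\le C\sqrt{ab}.\tag{7.2}$$
So $\nu_nf_n=o_p(\delta_n^2)$ if $a$ or $b$ can be taken arbitrarily small.

The functions $g$ and $u\mapsto\int_0^ug(w)F(\tau-w)\,dw$ have uniformly bounded derivatives of uniformly bounded variation. They are therefore differences of convex functions as in (E1), and
$$\text{the pairs }(g,N_gF)\text{ have entropy at most }Ct^{-1/2}\text{ in the supremum norm.}\tag{7.3}$$
If $h$ has total variation at most $k$, then $|B_gh-B_{\tilde g}h|\le k\|g-\tilde g\|_\infty$. Together with (3.1) and (E1), this shows that
$$\{B_gh:g\in\mathcal G,\ \mathrm{TV}(h)\le k\}\text{ has entropy at most }Ck/t\text{ in every }L_2(Q).\tag{7.4}$$

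We call a uniformly bounded class *regular* if its entropy is at most $C/t$ in every $L_2(Q)$. Regularity is preserved by taking Lipschitz functions of finitely many regular classes, and by multiplying with a fixed bounded function.

Small values of the densities require a bound for square roots. Let $E_j=[j\varepsilon-T,j\varepsilon+T]$.

**Lemma 7.1.** *Consider the functions $\{B_gF/N\}^{1/2}1_{\{s\le s_0\}}$, where $g\in\mathcal G$, $N$ is the normalizer of some pair in $\mathcal F_1\times\mathcal G$, and $F$ is a measure on $[0,\infty)$ with $F(E_j)\le m_j$ for $0\le j\le s_0/\varepsilon$. Their entropy in $L_2(\mu)$ is at most $C(\sum_jm_j^{1/3})^{3/2}/t$, with $C$ independent of $s_0$.*

*Proof.* On the strip $\{j\varepsilon\le s-l<(j+1)\varepsilon\}$ we have $s-r<j\varepsilon\le s-l$. For $v\in E_j$, put $\Phi_j(v)=F([v,j\varepsilon))$ if $v<j\varepsilon$, and $\Phi_j(v)=F([j\varepsilon,v])$ otherwise. On the strip,
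$$B_gF=g(l)\Phi_j(s-l)+g(r)\Phi_j(s-r)+\int_{s-r}^{s-l}\operatorname{sign}(v-j\varepsilon)\,g'(s-v)\Phi_j(v)\,dv,$$
and $\Phi_j\le CB_gF$ on $[s-r,s-l]$. For two measures $F$ and $\tilde F$, put $\omega=|\Phi_j^{1/2}-\tilde\Phi_j^{1/2}|$. Dividing $B_gF-B_g\tilde F$ by the sum of the two square roots gives
$$\big|(B_gF)^{1/2}-(B_g\tilde F)^{1/2}\big|\le C\Big\{\omega(s-l)+\omega(s-r)+\int_{E_j}\omega\Big\}.$$
Changing $(g,N)$ by $\eta$ in the supremum norm changes our function on the strip by at most $C\eta\sqrt{m_j}$.

The function $\Phi_j^{1/2}$ is bounded by $\sqrt{m_j}$ and monotone on either side of $j\varepsilon$. Let $\Sigma=\sum_jm_j^{1/3}$. Bracket $\Phi_j^{1/2}$ in $L_2(E_j)$ at level $t_j=tm_j^{1/6}\Sigma^{-1/2}$, and cover the pairs $(g,N)$ at level $t\Sigma^{-3/2}$. Since $\sum_jt_j^2=t^2$ and $\sum_jm_j\le\Sigma^3$, this yields brackets of size $Ct$. By (E1) and (7.3), the logarithm of their number is at most
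$$C\sum_j\sqrt{m_j}/t_j+C\Sigma^{3/2}/t\le C\Sigma^{3/2}/t.\qquad∎$$

For a compact interval $I\subset(0,M)$, let
$$\Omega(I)=\{(x,s):s\le\tau,\ [s-r,s-l]\cap I\ne\emptyset\}.$$
Since $r-l\ge\varepsilon$, the function $p_0$ is bounded away from zero on $\Omega(I)$. So is $B_gF$ if $\|F-F_0\|_\infty$ is small. Outside $\Omega(I)$, the function $B_gF$ depends only on the restriction of $F$ to $I^c$. Put
$$m_q=1_{\{s\le n^{1/5}\}}\log\frac{q+q_0}{2q_0}.$$

**Lemma 7.2.** *Let $b\ge1$, and let $q$ range over the densities of $\Theta_n(b)$.*

*(i) $\mathbb E\sup_q|\nu_nm_q|\le Cb\delta_n^2$.*

*(ii) There are numbers $a_I$, tending to zero as $I\uparrow(0,M)$, such that for every measurable $\Omega'\subset\Omega(I)^c$,*
$$\limsup_n\delta_n^{-2}\,\mathbb E\sup_q|\nu_n(1_{\Omega'}m_q)|\le C\big(\sqrt{a_Ib}+a_I\big).$$

*Proof.* We have $e^{|z|}-1-|z|\le4(e^{z/2}-1)^2$ for $z\ge-\log2$. As in the proof of Theorem 3.4.4 of [13], it follows that the Bernstein norm of $m_q$ is at most $3H(q,q_0)$. Likewise, that of $m_{q_2}-m_{q_1}$ is at most $3H(q_1,q_2)$ if $0\le q_1\le q_2$. These bounds remain true after restriction to a set. So Lemma 7.1, with $s_0=\tau\wedge n^{1/5}$, bounds the entropy in the Bernstein norm.

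If $\tau=\infty$, put $k_j=Q_0(S\in E_j+[0,T])$, so that $k_j=O(j^{-5})$. If $\tau<\infty$, only finitely many $j$ occur, and we put $k_j=1$. In both cases $\sum_jk_j^{1/3}<\infty$, and on $\Theta_n(b)$,
$$F(E_j)\le2k_j+2b^2\delta_n^2.$$
Summed over the $O(n^{1/5})$ indices, the second term contributes at most $Cbn^{3/10}\delta_n=Cbn^{-1/30}$ to the entropy constant. So (7.1) applies with $a=Cb$ and $\delta=b\delta_n$, which proves (i).

For (ii), apply Lemma 7.1 to the restriction of $F$ to $I^c$. By (3.6), its total mass is at most $2F_0(I^c)$ for large $n$. The entropy constant is therefore eventually at most $Ca_I$, where
$$a_I=\Big[\sum_j\{k_j\wedge F_0(I^c)\}^{1/3}\Big]^{3/2}.$$
This tends to zero by dominated convergence. Now use (7.1) again. ∎

### 7.2. Proof of Theorem 3.1

For a measurable set $\Omega'$, define
$$\mathcal L_n(q;\Omega')=\mathbb Q_n\{1_{\Omega'}\log(q/q_0)\}-\int_{\Omega'}(q-q_0)\,d\mu.$$
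This is additive in $\Omega'$. On the whole space it equals $\mathbb Q_n\log(q/q_0)$.

With $\bar q=(q+q_0)/2$ we have
$$\log\frac q{q_0}\le2\log\frac{\bar q}{q_0},\qquad q_0\log\frac{\bar q}{q_0}\le\bar q-q_0-(\sqrt{\bar q}-\sqrt{q_0})^2,\qquad|\sqrt{\bar q}-\sqrt{q_0}|\ge\tfrac14|\sqrt q-\sqrt{q_0}|.$$
By (C2), $Q_0(S>n^{1/5})=o(1/n)$. So we may assume that $\max_iS_i\le n^{1/5}$. On $\{s>n^{1/5}\}$ we use $q_0-q\le2q_0-(\sqrt q-\sqrt{q_0})^2$. Altogether, uniformly in $q$ and $\Omega'$,
$$\mathcal L_n(q;\Omega')\le2\nu_n(1_{\Omega'}m_q)-\tfrac18\int_{\Omega'}(\sqrt q-\sqrt{q_0})^2\,d\mu+o(1/n).\tag{7.5}$$

For either estimator the left side is nonnegative on the whole space, because $(F_0,g_0)$ is a competitor. By Lemma 7.2(i) and Markov's inequality, the estimator lies in $\Theta_n(2^{k+1}b)\setminus\Theta_n(2^kb)$ with probability at most $C/(2^kb)$. Summing over $k\ge0$ and using Lemma 2.1 and (3.6) proves the theorem. ∎

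### 7.3. The information operator

Fix a compact interval $I\subset(0,M)$ and $K\ge\sup I+T$. For $(F,g)$ uniformly close to $(F_0,g_0)$ and $v\in I$, define
$$\mathcal T_{F,g}w(v)=\iint1_{\{v+u\le\tau\}}\frac{w(x,v+u)}{B_gF(x,v+u)}\,\alpha_{g,x}(du)\,dP(x).$$
By (3.1) and Fubini's theorem, if $\chi$ vanishes outside $I$,
$$\int\frac{B_g\chi}{B_gF}\,w\,d\mu=\int\chi\,\mathcal T_{F,g}w\,dv.\tag{7.6}$$
We omit the subscripts when $(F,g)=(F_0,g_0)$. Below, $h$ is a difference of two distribution functions, so that $N_gh=0$ if $\tau=\infty$.

**Lemma 7.3.** *(i) For almost every $v\in I$,*
$$\mathcal T_{F,g}\Big(\frac{B_gh-q_{F_0,g}N_gh}{N_gF}\Big)(v)=c_{F,g}(v)h(v)+\int_0^K\kappa_{F,g}(v,w)h(w)\,dw.$$
*The functions $c_{F,g}$, $1/c_{F,g}$ and $\kappa_{F,g}$ are uniformly bounded, and $c_{F_0,g_0}=c$. As $(F,g)\to(F_0,g_0)$ uniformly, $c_{F,g}(v)\to c(v)$ and $\|\kappa_{F,g}(v,\cdot)-\kappa(v,\cdot)\|_K\to0$, uniformly on $I$. The maps $c$ and $v\mapsto\kappa(v,\cdot)\in L_2[0,K]$ are continuous wherever $\tau-v$ is not an atom of $L$ or $R$.*

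*(ii) $\sup_I|\mathcal T_{F,g}(\Psi_\gamma/N_gF_0)|\le C\|\gamma\|_{L_2(\lambda)}$.*

*(iii) Put $\mathcal Kh(v)=\int_0^K\kappa(v,w)h(w)\,dw$. The linear maps $\mathcal K$ and $\gamma\mapsto\mathcal T(\Psi_\gamma/N_0)$ send bounded sets of $L_2[0,K]$ and $L_2(\lambda)$, respectively, to relatively compact sets of $L_2(I)$.*

*Proof.* Let $\bar\alpha_x$ have unit masses at $l$ and $r$ and density one in between. Then $|\alpha_{g,x}|\le C\bar\alpha_x$.

(i) The term containing $B_gh$ is the integral of $h(v+u-u')$ with respect to the signed measure
$$\frac{1_{\{v+u\le\tau\}}}{N_gF(x)\,B_gF(x,v+u)}\,\alpha_{g,x}(du)\,\alpha_{g,x}(du')\,dP(x).\tag{7.7}$$
The diagonal $u=u'$ gives $c_{F,g}(v)h(v)$, where $c_{F,g}$ is (4.1) evaluated at $(F,g)$. The complete windows bound it from below.

Off the diagonal, the image of $\bar\alpha_x(du)\bar\alpha_x(du')\,dP(x)$ under $u-u'$ has a bounded density. For the pairs $(l,r)$ and $(r,l)$ this is (C1). In all other cases one of the two variables has a bounded density. So the off-diagonal part has a bounded kernel.

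By (2.1), the measure (7.7) converges in total variation as $(F,g)\to(F_0,g_0)$, uniformly in $v$. At $(F_0,g_0)$ it is continuous in $v$, in total variation, at the points indicated. The densities of its images inherit both properties in $L_1$, and hence in $L_2$ since they are bounded. Translation by $v$ is continuous in $L_2$.

If $\tau<\infty$, then $N_gh(x)=\int g(\tau-w)1_{\{l<\tau-w<r\}}h(w)\,dw$. So the remaining term also has a bounded kernel, with the same convergence and continuity properties.

(ii) Integrate (3.3), at $s=v+u$, with respect to $\bar\alpha_x(du)\,dP(x)$. The boundary terms give at most $C\|\gamma\|_{L_2(\lambda)}$. In case (a), the variable $u$ has a bounded density under this measure, so the right side of (3.3) gives at most $C\|\gamma\|_2$. In case (b), the right side is itself at most $C\|\gamma\|_2$.

(iii) Both maps are bounded from a Hilbert space (after completion) into the bounded functions on $I$. They send weakly null sequences to uniformly bounded, pointwise null sequences. These tend to zero in $L_2(I)$. ∎

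### 7.4. Proof of Proposition 4.1

Fix $b\ge1$ and $\eta\in(0,1)$. We work on the event $(F_n,g_n)\in\Theta_n(b)$, where (3.6) holds. Write $q_n=q_{F_n,g_n}$ and $h=F_n-F_0$, and let $\gamma$ attain the minimum in $d(g_n)$.

Let $I_1\subset I_2\subset(0,M)$ be compact intervals, with $t_0$ in the interior of $I_1$. They will be chosen in Step 3. Put $\Omega_i=\Omega(I_i)$, and use Section 7.3 with $I=I_2$. Terms $O(\cdot)$ and $o(\cdot)$ are uniform on our event, but may depend on $b$, $I_1$ and $I_2$.

**Step 1: the competitor.** Let $k=k_n\to\infty$ so slowly that $k^2(\eta_n+\delta_n)\to0$. Divide $I_2$ into $k$ equal parts. By (3.6), the middle third of the $j$th part contains a point $v_j$ with $|h(v_j)|=O(\sqrt k\,\delta_n)$. For the restricted MLE, replace the point nearest to $t_0$ by $t_0$ itself. In view of (2.2), in both cases
$$F_n(v_j-)-F_0(v_j)\le O(\sqrt k\,\delta_n),\qquad F_0(v_j)-F_n(v_j)\le O(\sqrt k\,\delta_n).\tag{7.8}$$

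The cells $[v_j,v_{j+1})$ have lengths of exact order $1/k$. Let $a_j$ be the mean of $h$ over the $j$th cell with respect to $c(v)\,dv$. Let $\Pi h$ be the step function with these values, so that $\Pi$ is an orthogonal projection in $L_2([v_1,v_k),c\,dv)$. We have $|a_j|\le\eta_n$ and $a_j=O(\sqrt k\,\delta_n)$.

Define $\tilde F=F_0$ outside $[v_1,v_k)$, and
$$\tilde F(v)=F_0(v_j)\vee\big[\{F_n(v)-a_j\}\wedge F_0(v_{j+1})\big],\qquad v_j\le v<v_{j+1}.$$
Then $\tilde F\in\mathcal F$, and in the restricted case $\tilde F$ satisfies (2.2). Hence
$$\ell_n(\tilde F,g_0)\le\ell_n(F_n,g_n).\tag{7.9}$$

Put $\tilde h=\tilde F-F_0$ and $\tilde q=q_{\tilde F,g_0}$. By (7.8), the clipping changes $F_n-a_j$ by $O(\sqrt k\,\delta_n)$. It acts only where $F_0(v)$ is within $2\eta_n$ of $F_0(v_j)$ or $F_0(v_{j+1})$, which is a set of total length $O(k\eta_n)$. So
$$\tilde h=(h-\Pi h)1_{[v_1,v_k)}+o(\delta_n)\quad\text{in }L_2.\tag{7.10}$$
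The mesh tends to zero and $\Pi$ is self-adjoint. Therefore
$$\int\psi\tilde h\,dv=o(\delta_n),\quad\text{uniformly for }\psi\text{ in compact subsets of }L_2(I_2).\tag{7.11}$$
In particular, $N_{g_0}\tilde h=o(\delta_n)$, uniformly in $x$.

On each cell, $F_n-\tilde F$ is monotone and of order $\sqrt k\,\delta_n$. Outside the cells it equals $h$. So, for large $n$,
$$\|F_n-\tilde F\|_\infty=o(1),\qquad\mathrm{TV}(F_n-\tilde F)\le3F_0(I_2^c).\tag{7.12}$$

**Step 2: orthogonality.** Put $Ah=(B_{g_0}h-q_0N_{g_0}h)/N_0$. From (2.1), (3.1), (3.2) and (3.6) we get, in the norm $\|\cdot\|_{\mu,K}$,
$$\tilde q-q_0=\frac{B_{g_0}\tilde h}{N_0}+o(\delta_n),\qquad q_n-\tilde q=A(F_n-\tilde F)+\frac{\Psi_\gamma}{N_0}+o(\delta_n).\tag{7.13}$$
All terms here are $O(\delta_n)$.

Let $\langle w_1,w_2\rangle_*=\int_{\Omega_2}w_1w_2/q_0\,d\mu$, with norm $\|\cdot\|_*$. By (7.6) and Lemma 7.3(i),
$$\langle\tilde q-q_0,\,q_n-\tilde q\rangle_*=\int\tilde h\,\big\{c\,(F_n-\tilde F)+\mathcal K(F_n-\tilde F)+\mathcal T(\Psi_\gamma/N_0)\big\}\,dv+o(\delta_n^2).$$
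By (7.10), the first term is $\int c\,(h-\Pi h)\Pi h\,dv+o(\delta_n^2)$, and this integral is zero. The other two terms are $o(\delta_n^2)$, by Lemma 7.3(iii) and (7.11). Thus
$$\|q_n-q_0\|_*^2=\|\tilde q-q_0\|_*^2+\|q_n-\tilde q\|_*^2+o(\delta_n^2).\tag{7.14}$$

On $\Omega_2$, both $q_n/q_0$ and $\tilde q/q_0$ tend to one uniformly. Outside $\Omega_2$,
$$\tilde q=q_0N_0/N_{g_0}\tilde F=q_0\{1+o(\delta_n)\}.\tag{7.15}$$
So (7.14) gives $H(\tilde q,q_0)^2\le H(q_n,q_0)^2+o(\delta_n^2)$. Hence $(\tilde F,g_0)\in\Theta_n(2b)$ for large $n$. The radius $2b$ does not depend on $I_2$.

**Step 3: comparison of the likelihoods.** Let $q$ be $q_n$ or $\tilde q$, and let $\Omega'\subset\Omega_2$ be fixed. On $\Omega'$, the functions $\log(q/q_0)$, $2m_q$ and $(q-q_0)/q_0$ differ by $O((q-q_0)^2)$. The differences belong to regular classes, tend to zero uniformly, and have $L_2(Q_0)$-norm $o(\delta_n)$. By (7.2), the three functions are interchangeable in $\nu_n(1_{\Omega'}\,\cdot)$ up to $o_p(\delta_n^2)$. A Taylor expansion now gives
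$$\mathcal L_n(q;\Omega_2)=\nu_n\Big(1_{\Omega_2}\frac{q-q_0}{q_0}\Big)-\tfrac12\|q-q_0\|_*^2+o_p(\delta_n^2).$$
By (7.15) and (7.2), also $\mathcal L_n(\tilde q;\Omega_2^c)=o_p(\delta_n^2)$. We bound $\mathcal L_n(q_n;\Omega_2^c)$ by (7.5). Then (7.9) and (7.14) yield
$$\tfrac12\|q_n-\tilde q\|_*^2\le\nu_n\Big(1_{\Omega_1}\frac{q_n-\tilde q}{q_0}\Big)+2\nu_n(1_{\Omega_1^c}m_{q_n})-2\nu_n(1_{\Omega_2\setminus\Omega_1}m_{\tilde q})+o_p(\delta_n^2).\tag{7.16}$$

By Lemma 7.2(ii), we can choose $I_1$ so large that the second and third terms have expected absolute value at most $\eta^2\delta_n^2$ for large $n$, whatever the subsequent choice of $I_2$.

For the first term, write on $\Omega_1$
$$\frac{q_n-\tilde q}{q_0}=\frac{B_{g_0}(F_n-\tilde F)}{p_0}+\Big(\frac{B_{g_n}F_0}{q_0\,N_{g_n}F_n}-1\Big)+\xi_n.$$
All three functions on the right tend to zero uniformly. We apply (7.2) to each.

- The remainder $\xi_n$ lies in a regular class. It has $L_2(Q_0)$-norm $o(\delta_n)$, by (2.1), (3.1) and the first part of (7.13). It contributes $o_p(\delta_n^2)$.
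- The middle function has norm $O(\delta_n)$, by subtraction. By (7.3) it lies in a class of entropy $O(t^{-1/2})$. It also contributes $o_p(\delta_n^2)$.
- The first function has norm at most $C_1b\delta_n$, by (3.6) applied to $F_n$ and $\tilde F$. By (7.4) and (7.12) it lies in a class of entropy at most $C_1F_0(I_2^c)/t$. Here $C_1$ depends on $I_1$ but not on $I_2$.

We can therefore choose $I_2$ so large that the first function contributes at most $\eta^2\delta_n^2$ in expectation for large $n$, and also $b^2F_0(I_2^c)\le\eta$. By (7.16) and Markov's inequality,
$$\|q_n-\tilde q\|_*^2\le8\eta\delta_n^2,\tag{7.17}$$
except on an event of probability at most $3\eta+o(1)$.

**Step 4: conclusion.** Outside $\Omega_2$, both $q_n$ and $q_0$ are at most $CF_0(I_2^c)$. So
$$\int_{\Omega_2^c}(q_n-q_0)^2\,d\mu\le CF_0(I_2^c)\,b^2\delta_n^2\le C\eta\delta_n^2.$$
With (7.15) and (7.17), this gives $\|q_n-\tilde q\|_\mu\le C\sqrt\eta\,\delta_n$.

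Now let $K$ be as in the proposition. Lemma 3.1(i) gives $\|F_n-\tilde F\|_K\le C_K\sqrt\eta\,\delta_n$. Relation (7.13) holds for every fixed $K$. Together with Lemma 3.1(ii) and (7.11), it gives
$$d(g_n)\le C_K\sqrt\eta\,\delta_n+o(\delta_n),\qquad\Big|\int_0^K\psi h\,dv\Big|\le C_K\|\psi\|_K\sqrt\eta\,\delta_n+o(\delta_n).$$
The constants $C_K$ do not depend on $b$, $\eta$, $I_1$ or $I_2$. Let $\eta\downarrow0$, and then let $b\to\infty$, using Theorem 3.1. ∎

### 7.5. Proof of Theorem 4.1

Let $J\subset(0,M)$ be a compact interval, with $t_0$ in its interior, such that $\tau-J$ contains no atom of $L$ or $R$. We use Section 7.3 with $I=J$. Put $\chi_t=1_{[t_0,\infty)}-1_{[t,\infty)}$ and
$$W_n(t)=\nu_n\left\{\frac{g_0(l)\chi_t(s-l)-g_0(r)\chi_t((s-r)-)}{p_0(x,s)}\right\}.$$

**Lemma 7.4.** *Let $\eta_n\to0$. Uniformly over $t\in J$ and over pairs with $\|F-F_0\|_\infty+\|g-g_0\|_\infty\le\eta_n$,*
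$$D_{F,g}(t_0)-D_{F,g}(t)=W_n(t)-\int_{t_0}^t\{c_{F,g}h+\mathcal R_{F,g}\}\,dv+o_p(1)\,(\delta_n^2+\delta_n|t-t_0|),\tag{7.18}$$
*where $h=F-F_0$ and $|\mathcal R_{F,g}|\le|\mathcal Kh|+o(1)\|h\|_K+Cd(g)$. Moreover, $|W_n(t)|\le O_p(1)(\delta_n^2+\delta_n|t-t_0|)$ on $J$.*

*Proof.* The left side is $\mathbb Q_n\zeta_t$, where $\zeta_t=B_g\chi_t/B_gF-N_g\chi_t/N_gF$. For each $x$ we have $\int\zeta_tq_{F,g}\,ds=0$ and $\int(q_{F,g}-q_0)\,ds=0$. So, by (7.6),
$$Q_0\zeta_t=-\int\frac{B_g\chi_t}{B_gF}(q_{F,g}-q_0)\,d\mu=-\int_{t_0}^t\mathcal T_{F,g}(q_{F,g}-q_0)\,dv.$$
By (3.2) and Lemma 7.3, this is the integral term in (7.18).

Next expand $\nu_n\zeta_t$ by (3.1). The absolutely continuous part of $\alpha_{g,x}$ and the normalizer contribute
$$\int_{t_0}^t\nu_n\left\{\frac{g'(s-v)1_{\{l<s-v<r\}}}{B_gF}-\frac{g(\tau-v)1_{\{l<\tau-v<r\}}}{N_gF}\right\}dv,$$
where the second fraction is absent if $\tau=\infty$. The functions in braces form a regular class, because $g'$ has uniformly bounded variation. By (7.1), this contribution is $O_p(n^{-1/2})|t-t_0|$.

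The atom at $l$ contributes the first term of $W_n(t)$, plus $\nu_n\{\chi_t(s-l)w\}$, where
$$w=1_{\Omega(J)}\{g(l)/B_gF-g_0(l)/p_0\}.$$
These functions $w$ form a regular class, and $\|w\|_\infty\le C\eta_n$. Restrict $t$ to $|t-t_0|\le\rho$. Conditioning $Q_0$ on $\{|s-l-t_0|\le\rho\}$ shows that the products $\chi_t(s-l)w$ have entropy at most $C\sqrt\rho/t'$ at level $t'$. Their norms are at most $C\eta_n\sqrt\rho$. By (7.1), the expected supremum of their $\nu_n$-integrals is at most
$$C\big\{\sqrt{\eta_n\rho/n}+1/n\big\}.$$
Summing over $\rho=2^j\delta_n$, $j\ge0$, as in [11], gives
$$\mathbb E\sup_{t,w}\frac{|\nu_n\{\chi_t(s-l)w\}|}{\delta_n^2+\delta_n|t-t_0|}\le C(\sqrt{\eta_n}+\delta_n).$$
The atom at $r$ is treated in the same way. The same computation with a fixed bounded $w$ gives the bound on $W_n$. ∎

The set $\{\kappa(v,\cdot):v\in J\}$ is compact in $L_2[0,K]$. So Theorem 3.1, (3.6) and Proposition 4.1 show that, for either estimator,
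$$\sup_J|\mathcal K(F_n-F_0)|=o_p(\delta_n),\qquad\text{and hence}\qquad\sup_J|\mathcal R_{F_n,g_n}|=o_p(\delta_n).\tag{7.19}$$

The rest is Groeneboom's switching argument [7, 8]. Write $c=c(t_0)$, $f=f_0(t_0)$ and
$$Y_{n,a}(y)=\delta_n^{-2}W_n(t_0+\delta_ny)+\tfrac12cfy^2-cay,\qquad Y_a(y)=\sqrt c\,W(y)+\tfrac12cfy^2-cay.$$
For $t$ near $t_0$ the two terms of $W_n$ have disjoint supports, since $r-l\ge\varepsilon$. So the covariances of $\delta_n^{-2}W_n(t_0+\delta_ny)$ converge to those of $\sqrt c\,W(y)$. This process is $\sqrt n\,\nu_n$ applied to functions of size $O(n^{1/6})$, supported on sets of probability $O(\delta_n)$ and indexed by intervals. The bracketing central limit theorem for triangular arrays ([13], Theorem 2.11.23) shows that $Y_{n,a}$ converges in distribution to $Y_a$, uniformly on compact sets.

Define the local quantile processes
$$Z_n(a)=\frac{\hat F_n^{-1}(\theta_0+a\delta_n)-t_0}{\delta_n},\qquad Z_n^0(a)=\frac{(\hat F_n^0)^{-1}(\theta_0+a\delta_n)-t_0}{\delta_n}.$$
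Let $(F,g)$ be the MLE and $p=\theta_0+a\delta_n$. With probability tending to one, $F^{-1}(p)\in J$. By Lemma 2.2, this point minimizes the left side of (7.18). It also minimizes $t\mapsto\int_{t_0}^tc_{F,g}(F-p)\,dv$, since the integrand changes sign there. So it minimizes the sum of the two, in which the terms $c_{F,g}F$ cancel.

After rescaling, and using (7.19), we find that $Z_n(a)$ minimizes a function which vanishes at $y=0$ and has the form
$$\delta_n^{-2}W_n(t_0+\delta_ny)+\int_0^yc_{F,g}(t_0+\delta_nz)\Big\{\frac{F_0(t_0+\delta_nz)-\theta_0}{\delta_n}-a\Big\}dz+o_p(1)(1+|y|).\tag{7.20}$$
This function is at least $y^2/C-O_p(1)(1+|y|)$, so $Z_n(a)=O_p(1)$. On compact sets of $(a,y)$ it equals $Y_{n,a}(y)+o_p(1)$. For $a\ne0$ the same statements hold for $Z_n^0(a)$, with the minimum taken over $\{y:ay\ge0\}$.

Almost surely, $Y_a$ has a unique minimizer $Z(a)$ on $\mathbb R$ and a unique minimizer $Z^0(a)$ on this half-line ([11], Lemma 2.6). By the argmax theorem ([13], Theorem 3.2.2), $Z_n(a)$ and $Z_n^0(a)$ converge in distribution to $Z(a)$ and $Z^0(a)$. The convergence is joint with $Y_{n,0}$ and over finitely many $a$.

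By stationarity of the increments of $W$ and Brownian scaling, $Z(a)$ is distributed as
$$a/f+\{4/(cf^2)\}^{1/3}\operatorname*{argmin}_y\{W(y)+y^2\}.$$
The argmin has a continuous symmetric law. Since
$$n^{1/3}\{\hat F_n(t_0)-\theta_0\}\ge a\iff Z_n(a)\le0,$$
the limit law of $\hat F_n(t_0)$ follows. The case $a=0$ gives the statement on quantiles.

Finally, the oracle estimator is the MLE for $\mathcal G=\{g_0\}$. Its quantile process $Z_n^{\rm or}(a)$ minimizes a function of the form (7.20) with the same $W_n$. So $(Z_n(a),Z_n^{\rm or}(a))$ converges in distribution to $(Z(a),Z(a))$. For each $a$, the probability that exactly one of $\hat F_n(t_0)$ and $\hat F_n^{\rm or}(t_0)$ is at least $\theta_0+a\delta_n$ therefore tends to zero. Tightness and a fine finite grid of values of $a$ give the first assertion. ∎

### 7.6. Proof of Theorem 5.1

The two maximizers may differ everywhere, in both components. We avoid estimating this difference by modifying each of them near $t_0$ only.

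**Lemma 7.5.** *Let $(F_1,g)$ be the MLE or the restricted MLE, with local quantile process $Z_1$, and fix $k>0$. Obtain $F_2$ from $F_1$ by replacing $Z_1$ on $[-k,k]$ by a random nondecreasing function $Z_2$ with values in $[Z_1(-k),Z_1(k)]$. Then*
$$n\{\ell_n(F_2,g)-\ell_n(F_1,g)\}=\int_{-k}^k\{Y_{n,a}(Z_1(a))-Y_{n,a}(Z_2(a))\}\,da+o_p(1).$$

*Proof.* Put $\phi_i(y)=\{F_i(t_0+\delta_ny)-\theta_0\}/\delta_n$. The two functions agree outside $[Z_1(-k),Z_1(k))$. On this interval,
$$\phi_i(y)=-k+\int_{-k}^k1_{\{Z_i(a)\le y\}}\,da.$$
Hence $\|F_2-F_1\|_K=O_p(\delta_n^{3/2})$. It follows that (7.18) and (7.19) hold uniformly for $F^\sigma=(1-\sigma)F_1+\sigma F_2$, $0\le\sigma\le1$.

Let $\phi^\sigma=(1-\sigma)\phi_1+\sigma\phi_2$. Since $n\delta_n=\delta_n^{-2}$,
$$\begin{aligned}n\frac{d}{d\sigma}\ell_n(F^\sigma,g)&=n\int D_{F^\sigma,g}\,d(F_2-F_1)\\&=\int_{-k}^k\Big\{Y_{n,0}(Z_1(a))-Y_{n,0}(Z_2(a))+c\int_{Z_1(a)}^{Z_2(a)}\phi^\sigma\,dy\Big\}\,da+o_p(1).\end{aligned}$$
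By Fubini's theorem, the double integral equals $c\int\phi^\sigma(\phi_1-\phi_2)\,dy$. Its integral over $\sigma\in[0,1]$ is
$$\tfrac12c\int(\phi_1^2-\phi_2^2)\,dy=c\int_{-k}^ka\{Z_2(a)-Z_1(a)\}\,da.$$
This proves the lemma. ∎

Consider the event $\mathcal A_{n,k}=\{Z_n(-k)<0<Z_n(k)\}$. Its limiting probability tends to one as $k\to\infty$. We apply Lemma 7.5 twice on this event.

First start from the MLE, and let $Z_2$ be $Z_n^0$, clipped to $[Z_n(-k),Z_n(k)]$. The resulting $F_2$ satisfies (2.2). So it competes with the restricted MLE, and
$$\tfrac12\mathrm{LR}_n(t_0,\theta_0)\le\int_{-k}^k\{Y_{n,a}(Z_2(a))-Y_{n,a}(Z_n(a))\}\,da+o_p(1).$$

Next start from the restricted MLE, and let $Z_2'$ be $Z_n$, clipped to $[Z_n^0(-k),Z_n^0(k)]$. The result competes with the MLE, so
$$\tfrac12\mathrm{LR}_n(t_0,\theta_0)\ge\int_{-k}^k\{Y_{n,a}(Z_n^0(a))-Y_{n,a}(Z_2'(a))\}\,da+o_p(1).$$

If $Z(-k)<0<Z(k)$, then $Z^0(\pm k)=Z(\pm k)$. By joint convergence, $Z_n^0(\pm k)-Z_n(\pm k)=o_p(1)$ on $\mathcal A_{n,k}$. So both clippings move their arguments by $o_p(1)$, uniformly in $a$. The processes $Y_{n,a}$ are asymptotically equicontinuous on compact sets. The two bounds therefore agree, and on $\mathcal A_{n,k}$,
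$$\mathrm{LR}_n(t_0,\theta_0)=2\int_{-k}^k\{Y_{n,a}(Z_n^0(a))-Y_{n,a}(Z_n(a))\}\,da+o_p(1).$$

The processes $Z_n$ and $Z_n^0$ are monotone, hence bounded in probability uniformly on $[-k,k]$. By (7.20), the two values in the integrand are, up to $o_p(1)$ uniformly in $a$, the restricted and unrestricted infima of $Y_{n,a}$ over any fixed compact interval containing the minimizers. The continuous mapping theorem, followed by $k\to\infty$, gives
$$\mathrm{LR}_n(t_0,\theta_0)\xrightarrow{d}2\int_{\mathbb R}\Big\{\min_{ay\ge0}Y_a(y)-\min_yY_a(y)\Big\}\,da.$$
The integrand almost surely has compact support.

Finally substitute $y=\rho y'$ and $a=\rho'a'$, where $\sqrt{c\rho}=\tfrac12cf\rho^2=c\rho\rho'$. Then $Y_a(y)$ becomes $\sqrt{c\rho}\,\{W'(y')+y'^2-a'y'\}$ for a standard two-sided Brownian motion $W'$. Since $\rho'\sqrt{c\rho}=1$, the limit is distributed as (5.1). ∎
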